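# APPROXIMATE CAUCHY POINTS FROM FEW PRODUCTS WITH A SPARSE JACOBIAN

Claude

*Autonomous unpublished manuscript*

**Abstract.** Inexact Newton dogleg methods can use an approximate Cauchy point, provided its direction is bounded away from orthogonality with the steepest-descent direction. We ask how good this angle can be made with $q$ Jacobian-vector products, when the sparsity pattern is known and products with the transpose are unavailable. For every pattern admitting a nonsingular matrix, and every residual without zero components, we find the optimal worst-case mean squared cosine exactly. It is the reciprocal of a fractional coloring number, and sampling columns is optimal among all adaptive randomized procedures. We then consider box stencils on $d$-dimensional meshes. With probing vectors fixed in advance, $d+1$ products are necessary and sufficient for a mesh-independent angle on all gradients of one sign. With one random product and a sufficiently fine mesh, the optimal worst-case probability of a cosine below $\epsilon$ has order $\epsilon^{2/(d+2)}$. We conclude with an almost-sure stationarity result for the resulting dogleg methods.

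**Key words.** dogleg methods, inexact Newton methods, Cauchy point, matrix-free methods, sparse Jacobians, fractional coloring, determinantal processes, query complexity

**AMS subject classifications.** 65H10, 65F50, 65Y20, 05C15

## 1. Introduction.

We consider the numerical solution of

$$F(x)=0 \tag{1.1}$$

for a continuously differentiable $F:\mathbb R^n\to\mathbb R^n$. At an approximate solution $x$, write $r=F(x)$, $J=F'(x)$, and $g=J^Tr$. Then $-g$ is the steepest-descent direction for $\frac12\|F\|^2$. Norms are Euclidean throughout.

The *dogleg method* [21] chooses its step on the polygon that runs from $0$ through the *Cauchy point*, which minimizes $\|r+Js\|$ along $-g$, to the Newton step. In large problems the Newton step is replaced by an *inexact Newton step* [10], which a Krylov method can find from products $Jv$ alone. The Cauchy point involves $J^T$, which a matrix-free code often cannot supply.

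Pawlowski, Simonis, Walker, and Shadid [20] therefore allow an *approximate Cauchy point*, obtained by minimizing along some other line through the origin. Such a point is a vector $s$ with

$$(Js)^T(r+Js)=0. \tag{1.2}$$

Their convergence theorem requires the *angle condition*

$$c\equiv\frac{-g^Ts}{\|g\|\,\|s\|}\ge\epsilon \tag{1.3}$$

for a fixed $\epsilon>0$. (We put $c=0$ if $s=0$.) They suggest two sources of directions for the matrix-free case. One is to discard the entries of $J$ outside a convenient sparsity pattern, for which no bound on $c$ is given. The other, from Brown and Saad [5], [6], is to project $g$ onto the Krylov subspace. There the bound on $c$ deteriorates with the condition number of $J$ [20, (2.16)].

This leaves a basic question. *If the sparsity pattern of $J$ is known, how large a cosine can be obtained from $q$ products $Jv$, and how should the vectors $v$ be chosen?*

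Two cases are familiar. If the pattern is ignored, projection onto a random $q$-dimensional subspace gives $\mathbb E\,c^2=q/n$. Methods in this spirit include [4] and [7], and [22] reduces the dependence on $n$ in neural networks by introducing local losses. At the other extreme, enough products determine all of $J$. Curtis, Powell, and Reid [9] group columns with disjoint supports, which Coleman and Moré [8] identified as graph coloring. Newsam and Ramsdell [19] showed that coloring is not optimal for this task: $\rho$ products suffice, where $\rho$ is the largest number of entries in a row. Recent work gives sharp or nearly sharp product counts for approximating a matrix on a prescribed pattern [1], [18], and lower bounds for several problems in which the transpose is unavailable [11]. To our knowledge, the best angle available from $q<\rho$ products has not been determined.

In section 2, we determine the optimal worst-case value of $\mathbb E\,c^2$ for a general pattern and a residual without zero components. Although coloring can be beaten for recovering $J$, a fractional form of it is exactly optimal for descent. In section 3, we turn from the mean to the reliability of (1.3) for box stencils on meshes. We obtain matching bounds for up to $d+1$ fixed probing vectors and for one random probing vector. In section 4, we show that a positive lower bound on $\mathbb E\,c^2$ for our procedures yields, almost surely, the conclusions of [20] about limit points. Section 5 summarizes the results and their limits.

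## 2. The general pattern.

A *pattern* is a list of sets $R_1,\dots,R_n\subseteq\{1,\dots,n\}$. Let $\mathcal J$ be the space of matrices with $J_{ij}=0$ for $j\notin R_i$. We assume that $\mathcal J$ contains a nonsingular matrix, so that almost every matrix in $\mathcal J$ is nonsingular. Put $\rho=\max_i|R_i|$, and let $\Delta$ be the largest number of sets $R_i$ containing any one index. For an index set $R$, we write $y[R]$ for a subvector, $V[R]$ for the corresponding rows of a matrix of probing vectors, and $K[R,R]$ for a principal submatrix.

Fix the pattern, $r\neq0$, and $q\ge1$. A deterministic *$q$-product procedure* chooses *probes* $v_1,\dots,v_q$ in turn, receiving $Jv_l$ before choosing $v_{l+1}$. It then returns a vector $s$, which must satisfy (1.2) whenever $J\in\mathcal J$ is nonsingular. A randomized procedure is a deterministic one selected at random, independently of $J$. All choices are measurable, arithmetic is exact, and only products are counted. Products made inside a Krylov solver are a special case of adaptive probes.

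For $V=(v_1,\dots,v_q)$, define the subspace

$$W(V)=\{y\in\mathbb R^n:\ y[R_i]\in\operatorname{range}V[R_i]\ \text{ for every } i\},$$

and let $P_V$ be the orthogonal projector onto it. This subspace contains the range of $V$ and can be far larger.

**LEMMA 2.1.** *For $y\in W(V)$, the product $Jy$ can be computed from $V$ and $JV$. If $J\in\mathcal J$ is nonsingular, the output of any procedure lies in $W(V)$, where $V$ holds the probes used in that run. The largest cosine available from these probes is $\|P_Vg\|/\|g\|$.*

*Proof.* If $y[R_i]=V[R_i]a_i$, then $(Jy)_i=e_i^TJVa_i$. This proves the first assertion.

Suppose that the output $s$ is not in $W(V)$. Then, for some $i$, there is a $z$ supported in $R_i$ with $V^Tz=0$ and $z^Ts\ne0$. For small $\tau$, the matrices $J+\tau e_iz^T$ are nonsingular, belong to $\mathcal J$, and produce the same run. For these matrices the left side of (1.2) is a quadratic in $\tau$ with leading coefficient $(z^Ts)^2$. It cannot vanish for all small $\tau$, which is a contradiction.

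Thus $c\le\|P_Vg\|/\|g\|$. If $Q$ is an orthonormal basis of $W(V)$, then $u=-P_Vg=-Q(JQ)^Tr$ and $Ju$ can both be computed. Minimizing along $u$ attains the bound. □

Call a set $S$ of columns *$q$-thin* if $|S\cap R_i|\le q$ for every $i$. Define

$$\alpha_q=\max\ \min_j\ \mathbb P(j\in S), \tag{2.1}$$

where the maximum is over distributions on $q$-thin sets. Then $1/\alpha_q$ is the least total weight of a fractional cover of the columns by $q$-thin sets. In particular, $1/\alpha_1$ is the fractional chromatic number of the column intersection graph of [8]. Thin sets are closely related to the color classes of frugal colorings [12].

By the minimax theorem for matrix games,

$$\alpha_q=\min_{w\ge0,\ \sum_j w_j=1}\ \ \max_{S\ q\text{-thin}}\ \sum_{j\in S}w_j. \tag{2.2}$$

The following procedure applies the recovery method of [19] to a random set of columns.

**Procedure 2.2.** Column sampling

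> Draw a $q$-thin set $S$ from an optimal distribution in (2.1).
>
> Let row $j$ of $V$ be $(1,j,\dots,j^{q-1})$ if $j\in S$ and zero otherwise.
>
> Evaluate $JV$, and from it $u=-P_Vg$ and $Ju$.
>
> If $u=0$, return $s=0$; else return $s=(\|u\|^2/\|Ju\|^2)\,u$.

Our main result is that no procedure has a better guarantee.

**THEOREM 2.3.** *Procedure 2.2 satisfies $\mathbb E\,c^2\ge\alpha_q$ for every nonsingular $J\in\mathcal J$. Conversely, suppose that $r$ has no zero component. If an adaptive randomized $q$-product procedure satisfies $\mathbb E\,c^2\ge a$ for every nonsingular $J\in\mathcal J$, then $a\le\alpha_q$.*

*Remark 1.* The competing procedure may depend on $r$. The optimal probes depend only on the pattern and can be applied in parallel.

*Remark 2.* The value need not be proportional to $q$. Place the unknowns on a $k\times k$ grid, and couple each to those in its grid row and grid column. (This pattern appears in [1, section 4.3].) Any two unknowns share an equation, so $\alpha_1=1/k^2$. The cyclic shifts of the diagonal are 2-thin. A set of more than $k$ points has two in some grid row and two in some grid column, and so is not 2-thin. Hence $\alpha_2=1/k$. With one product the pattern is of no help, while a second product gains a factor $\sqrt n$.

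The converse rests on the following rounding lemma.

**LEMMA 2.4.** *Let $K$ be symmetric with $0\preceq K\preceq I$, and suppose that each $K[R_i,R_i]$ has at most $q$ eigenvalues greater than $\tau\ge0$. Let $w\ge0$ give total weight at most $\alpha$ to every $q$-thin set. Then, with $\nu=\sum_i|R_i|$,*

$$\sum_jw_jK_{jj}\le\alpha(1+\nu\tau).$$

*Proof.* For every symmetric $K$ with $0\preceq K\preceq I$ there is a random set $T$, the *determinantal process* with kernel $K$, such that $\mathbb P(A\subseteq T)=\det K[A,A]$ for all $A$; see [14]. In particular, $\mathbb P(j\in T)=K_{jj}$. For any $R$,

$$\mathbb E\,z^{|T\cap R|}=\sum_{A\subseteq R}(z-1)^{|A|}\det K[A,A]=\det\bigl(I+(z-1)K[R,R]\bigr).$$

Thus, as in [14], $|T\cap R|$ is distributed as a sum of independent Bernoulli variables whose means are the eigenvalues of $K[R,R]$. Discarding the $q$ variables with the largest means gives

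$$\mathbb E\,(|T\cap R_i|-q)_+\le\tau|R_i|.$$

We can make $T$ thin by deleting at most $\sum_i(|T\cap R_i|-q)_+$ elements. Each has weight at most $\alpha$, since singletons are thin. Therefore

$$\sum_{j\in T}w_j\le\alpha+\alpha\sum_i(|T\cap R_i|-q)_+,$$

and taking expectations finishes the proof. □

*Proof of Theorem 2.3.* In Procedure 2.2, each $V[R_i]$ has at most $q$ nonzero rows, and they are linearly independent. Hence $W(V)$ consists of the vectors supported in $S$, and

$$\mathbb E\,c^2=\sum_j\mathbb P(j\in S)\,g_j^2/\|g\|^2\ge\alpha_q.$$

For the converse, we construct a random Jacobian in which little can be learned about $g_j$ if even one entry of column $j$ is withheld.

Fix $\tau>0$, and add $\tau$ to each component of a minimizer in (2.2). The resulting weights $w_j$ are positive, have sum at least $1$, and give each thin set weight at most $\alpha_q+n\tau$. Let $n_j$ be the number of entries in column $j$. Take independent standard normal variables $\xi_j$ and $\zeta_{ij}$, $j\in R_i$, and let $\bar\zeta_j$ be the average of the $\zeta_{ij}$ in column $j$. Define $J\in\mathcal J$ by

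$$r_iJ_{ij}=\sqrt{w_j}\left(\frac{\xi_j}{n_j}+\frac{\zeta_{ij}-\bar\zeta_j}{\sqrt\tau}\right),\qquad j\in R_i. \tag{2.3}$$

This is a nondegenerate Gaussian distribution on $\mathcal J$, so $J$ is almost surely nonsingular. Its columns are independent, and $g_j=\sqrt{w_j}\,\xi_j$.

For a fixed $V\in\mathbb R^{n\times q}$, put $K(V)=I-\operatorname{Cov}(\xi\mid JV)$. Then $0\preceq K(V)\preceq I$. We verify the eigenvalue hypothesis of Lemma 2.4.

Fix $i$, and first condition on all rows of $J$ except row $i$. The conditional covariance of $\xi[R_i]$ is diagonal. Let $j\in R_i$. If $n_j=1$, the conditional variance of $\xi_j$ is $1$. Otherwise, by symmetry, the conditional mean of $\xi_j$ is a multiple of

$$\sum_{l\ne i}\frac{r_lJ_{lj}}{\sqrt{w_j}}=\gamma\xi_j-\frac{\zeta_{ij}-\bar\zeta_j}{\sqrt\tau},\qquad\gamma=1-\frac1{n_j}.$$

Since $\zeta_{ij}-\bar\zeta_j$ has variance $\gamma$, the conditional variance is

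$$1-\frac{\gamma^2}{\gamma^2+\gamma/\tau}\ge1-\tau.$$

Now condition also on the $q$ entries of $e_i^TJV$. This lowers the covariance by a positive semidefinite matrix $E_i$ of rank at most $q$. The combined observations determine $JV$, so

$$\operatorname{Cov}(\xi[R_i]\mid JV)\succeq(1-\tau)I-E_i.$$

Equivalently, $K(V)[R_i,R_i]\preceq\tau I+E_i$, and so at most $q$ eigenvalues of this submatrix exceed $\tau$. Lemma 2.4 gives, for every $V$,

$$\sum_jw_jK(V)_{jj}\le\alpha(\tau)\equiv(\alpha_q+n\tau)(1+\nu\tau). \tag{2.4}$$

Run the given procedure on the random matrix (2.3). Let $m$ be the conditional mean of $g$, given the random choices of the procedure and the products it receives. Each probe is fixed once the preceding observations are given. By successive Gaussian conditioning, the final conditional covariance of $\xi$ is therefore $I-K(V)$, just as if the realized $V$ had been chosen in advance. (This treatment of adaptivity is standard; see [23].) The law of total variance and (2.4) yield

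$$\mathbb E\|m\|^2=\mathbb E\sum_jw_jK(V)_{jj}\le\alpha(\tau). \tag{2.5}$$

By Lemma 2.1, $g^Ts=r^TJs$ is determined by the observations. Thus $g^Ts=m^Ts$ and $c^2\|g\|^2\le\|m\|^2$ almost surely. We may assume $a\ge0$. Applying the guarantee of the procedure conditionally on $J$, and using $\mathbb E\|g\|^2\ge1$, we obtain

$$a\le a\,\mathbb E\|g\|^2\le\mathbb E\bigl(c^2\|g\|^2\bigr)\le\alpha(\tau).$$

Let $\tau\to0$. □

The same construction shows that little is gained by dropping the requirement (1.2).

**COROLLARY 2.5.** *Suppose that $r$ has no zero component, and let $\hat g$ be any vector computed from $q$ adaptive randomized products. Over nonsingular $J\in\mathcal J$,*

$$\sup_J\frac{\mathbb E\|\hat g-g\|^2}{\|g\|^2}\ge1-\alpha_q,\qquad\inf_J\mathbb E\cos^2\angle(\hat g,g)\le2\alpha_q,$$

*where the cosine is $0$ if $\hat g=0$. The first bound is attained by $\hat g=P_Vg$ in Procedure 2.2.*

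*Proof.* Under (2.3), inequality (2.5) gives

$$\mathbb E\|\hat g-g\|^2\ge\mathbb E\|m-g\|^2\ge(1-\alpha(\tau))\,\mathbb E\|g\|^2.$$

For a unit vector $u$ determined by the observations, the conditional mean of $(u^Tg)^2$ is at most $\|m\|^2+\max_jw_j$. The expectation of this is at most $2\alpha(\tau)$. Both bounds follow as above when $\tau\to0$. Attainment follows from $\|P_Vg-g\|^2=\|g\|^2-\|P_Vg\|^2$. □

**The size of the optimal constant.** The next estimates are obtained by the usual method of sampling with alterations; cf. [3].

**PROPOSITION 2.6.** *For $1\le q\le\rho$,*

$$\frac{q}{2e\rho\,(2\Delta)^{1/q}}\le\alpha_q\le\frac q\rho.$$

*The upper bound is attained if the columns can be partitioned into $\rho$ sets that are 1-thin. For every $q$ there are patterns, with $\rho$ and $\Delta$ arbitrarily large, for which $\alpha_q\le3eq/(\rho\Delta^{1/q})$.*

*Proof.* For the upper bound, use uniform weights on a longest row in (2.2). Given a partition as stated, the union of $q$ randomly chosen classes attains it.

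For the lower bound, select columns independently with probability $\theta=q/(e\rho(2\Delta)^{1/q})$. Delete every selected column lying in an $R_i$ with more than $q$ selected columns. What remains is thin. A selected column is deleted with probability at most

$$\Delta\binom{\rho-1}{q}\theta^q\le\Delta\left(\frac{e\rho\theta}q\right)^q=\frac12.$$

Hence $\alpha_q\ge\theta/2$.

Finally, take $k\ge q+1$ groups of $b$ columns. Let $A$ have one row for each choice of $q+1$ groups, supported on their union. The square pattern $\begin{pmatrix}A&I\\ I&0\end{pmatrix}$ has

$$\rho=b(q+1)+1\le3bq,\qquad\Delta=\binom{k-1}q+1\le\left(\frac{ek}q\right)^q.$$

Any $q+1$ of its first $bk$ columns share a row. Thus $\alpha_q\le q/(bk)\le3eq/(\rho\Delta^{1/q})$. □

## 3. Probing strategies on meshes.

Place $b$ unknowns and $b$ equations at each node of $\{1,\dots,N\}^d$, $N\ge2$. Let each equation at a node $p$ involve all unknowns at the nodes $p'$ with $\|p-p'\|_\infty\le\ell$, where $\ell\ge1$ is an integer. The case $\ell=1$ is the pattern of multilinear finite elements.

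Throughout this section $r$ has no zero component. The map $J\mapsto J^Tr$ then takes $\mathcal J$ onto $\mathbb R^n$, and the gradients arising from nonsingular $J$ are dense. Positive constants $C_1,C_2,C_3$ depend only on $d$, $\ell$, and $b$.

For $N\ge2\ell+1$ we have $\rho=b(2\ell+1)^d$. Classifying unknowns by their index within a node and by the node modulo $2\ell+1$ gives $\rho$ classes that are 1-thin. Hence $\alpha_q=q/\rho$ for $q\le\rho$. For instance, the three-dimensional cavity problem in [20] has $4\cdot33^3=143{,}748$ unknowns. With $\ell=1$, one product gives $\mathbb E\,c^2=1/108$, against $1/143{,}748$ for a Gaussian direction.

Column sampling is unreliable, however. If $g$ is concentrated in one unknown, this one-product procedure misses it with probability $1-1/\rho$. We now consider two ways of avoiding such misses.

We use the following observation twice. For a set $X$ of unknowns, let $A=\operatorname{span}\{P_Ve_j:j\in X\}$, and let $\Pi_A$ be the orthogonal projector onto $A$. Since $A\subseteq W(V)$, we have $P_Ve_j=\Pi_Ae_j$ for $j\in X$. Taking the trace of $\Pi_A$, and using the symmetry of $P_V$, gives

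$$\sum_{j\in X}\|P_Ve_j\|^2\le\dim A=\dim\{y[X]:y\in W(V)\}. \tag{3.1}$$

We also single out one unknown at each node $p$ and write $e_p$ for its coordinate vector.

### 3.1. Fixed probes.

If $q<\rho$, then $W(V)\ne\mathbb R^n$, so no fixed $V$ yields (1.3) for all gradients. One can still ask that it do so for gradients concentrated in a single unknown, or for all gradients whose components have one sign. The number of products needed for a mesh-independent $\epsilon$ is then $d+1$, whatever the values of $\ell$ and $b$.

**THEOREM 3.1.** *Let $1\le q\le d+1$. There is a $V\in\{0,1\}^{n\times q}$ such that*

$$\|P_Vg\|^2\ge C_1N^{-(d+1-q)}\|g\|^2\quad\text{whenever } g\ge0 \text{ or } g\le0.$$

*Conversely, for every $V\in\mathbb R^{n\times q}$ there is a node $p$ such that*

$$\|P_Ve_p\|^2\le C_2N^{-(d+1-q)}.$$

*Proof.* The construction is the usual one by shifted grids. Divide the residues modulo $2\ell q$ into consecutive intervals $I_1,\dots,I_q$ of length $2\ell$. The first $q-1$ coordinates of a node miss at least one $I_a$. Color the node with the least such $a$, and let $v_a$ be the indicator of the unknowns of color $a$.

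The walls on which one of the first $q-1$ coordinates lies in $I_a$ cut color class $a$ into blocks. Each block has at most $b(2\ell q)^{q-1}N^{d+1-q}$ unknowns, and no $R_i$ meets two blocks of the same color. The indicator of every block $B$ therefore lies in $W(V)$. These indicators are orthogonal, so for $g$ of one sign,

$$\|P_Vg\|^2\ge\sum_B\frac1{|B|}\Bigl(\sum_{j\in B}g_j\Bigr)^2\ge\frac{\|g\|^2}{\max_B|B|}.$$

For the converse, we may assume that $q\le d$ and that every $P_Ve_p$ is nonzero. For each face $\phi$ of the mesh (a node, an edge, and so on up to a cell), put

$$A_\phi=\operatorname{span}\{P_Ve_p:\ p\text{ is a vertex of }\phi\}.$$

The unknowns at the vertices of $\phi$ lie in a common $R_i$, so (3.1) gives $1\le\dim A_\phi\le q$. Color $\phi$ by this dimension. *Nested faces of the same color have the same space $A_\phi$.*

Consider the barycentric subdivision of the mesh. Its vertices correspond to the faces $\phi$, and two of their open stars intersect only if the faces are nested. Divide each mesh cell into $h^d$ equal closed cubes. By the Lebesgue number lemma applied to one cell, $h=h(d)$ can be chosen so that each small cube lies in the open star of some face of its cell. Assign that face, and its color, to the small cube. Intersecting small cubes of the same color then have the same space $A_\phi$.

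By Theorem 3.2 below, some connected monochromatic family contains at least $f(d,q)(h(N-1))^{d+1-q}$ small cubes. They share one space $A$, of dimension at most $q$. For each of them, some vertex $p$ of the surrounding cell has $P_Ve_p\in A$. A given node arises in this way from at most $(2h)^d$ small cubes. Hence at least $C_3N^{d+1-q}$ nodes have $P_Ve_p\in A$. By (3.1), the sum of $\|P_Ve_p\|^2$ over these nodes is at most $q$, and the assertion follows. □

The topological result used above is due to Karasev and, independently, Matdinov [17].

**THEOREM 3.2** (see [15, Thm. 1.2]). *For $1\le q\le d$ there is an $f(d,q)>0$ with the following property. If a $d$-dimensional cube is divided into $M^d$ equal cubes and these are colored with $q$ colors, then some connected monochromatic family contains at least $f(d,q)M^{d+1-q}$ of them. Here two cubes are adjacent if they intersect as closed sets.*

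### 3.2. One random probe.

Randomization allows a guarantee for every gradient. Define the optimal failure probability

$$\beta(\epsilon,N)=\inf\ \sup_J\ \mathbb P(c<\epsilon),$$

where the infimum is over randomized one-product procedures and the supremum is over nonsingular $J\in\mathcal J$. The next procedure uses the shifting technique of [13].

**Procedure 3.3.** Random boxes

> Set $L=\lceil\epsilon^{-2/(d+2)}\rceil$ and draw $\sigma$ uniformly from $\{0,\dots,L-1\}^d$.
>
> Call $p$ a wall node if some coordinate of $p+\sigma$ is congruent to one of $0,\dots,2\ell-1$ modulo $L$.
>
> Let $v$ be zero at wall nodes and have independent standard normal entries elsewhere.
>
> Evaluate $Jv$ and return the minimizer of $\|r+Js\|$ along $-P_vg$.

**THEOREM 3.4.** *For $0<\epsilon\le1$ and $N\ge2$, put $\mu=\min\{\epsilon^{2/(d+2)},\ \epsilon N^{d/2}\}$. Then*

$$C_1\mu\le\beta(\epsilon,N)\le C_2\mu.$$

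*The failure probability of Procedure 3.3 is at most $C_2\epsilon^{2/(d+2)}$ for every $N$.*

*Remark.* For a small prescribed failure probability $\beta$, one product thus gives (1.3) on all meshes with $\epsilon$ of order $\beta^{1+d/2}$. No one-product procedure improves this order.

*Proof.* If $u$ is uniform on the unit sphere of $\mathbb R^k$, then $\mathbb P(|u_1|<z)\le z\sqrt k$. A Gaussian probe without walls therefore fails with probability at most $\epsilon\sqrt{bN^d}$.

In Procedure 3.3, a given node lies in a wall with probability at most $2\ell d/L$. The walls separate the remaining unknowns into boxes $B$ of size at most $bL^d$, and no $R_i$ meets two boxes. Hence each $v[B]$, extended by zero, lies in $W(v)$. Call $B$ bad if

$$|v[B]^Tg[B]|<\sqrt2\,\epsilon\,\|v[B]\|\,\|g[B]\|.$$

Given $\sigma$, this has probability at most $\epsilon\sqrt{2bL^d}$. If the walls and bad boxes together carry at most half of $\|g\|^2$, then $\|P_vg\|\ge\epsilon\|g\|$. Markov's inequality gives

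$$\mathbb P(c<\epsilon)\le2\left(\frac{2\ell d}L+\epsilon\sqrt{2bL^d}\right)\le C_2\epsilon^{2/(d+2)}.$$

This proves the upper bound.

For the lower bound, consider any procedure, with random probe $v$ and worst-case failure probability $\beta$. The distribution of $v$ does not depend on $J$. Lemma 2.1, the density of the attainable gradients, and Fatou's lemma give

$$\mathbb P(\|P_vg\|<\epsilon\|g\|)\le\beta\quad\text{for every } g\ne0. \tag{3.2}$$

Put $\lambda_p=\|P_ve_p\|^2$ and $Z=\{p:e_p^Tv=0\}$. We have $\lambda_p=0$ on $Z$, so (3.2) implies $\mathbb E|Z|\le\beta N^d$.

Split the nodes outside $Z$ into connected components of the nearest-neighbor graph. Adjacent nodes share an equation. On the distinguished unknowns of a component $X$, every $y\in W(v)$ is therefore a multiple of $v$. By (3.1),

$$\sum_{p\in X}\lambda_p\le1. \tag{3.3}$$

Now set $L=\min\{N/2,\ \epsilon^{-2/(d+2)}\}\ge1$. Call $p$ heavy if $\lambda_p>8L^{-d}$. We bound the number of heavy nodes.

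Suppose that $|X|\le L^d$. By the Loomis–Whitney inequality [16], there is an axis such that at least $|X|^{1-1/d}\ge|X|/L$ grid lines parallel to it meet $X$. At most $|X|/N\le|X|/(2L)$ of these lines are contained in $X$. Each of the others contains an edge from $X$ to $Z$. Since at most $2d|Z|$ edges meet $Z$, these small components contain at most $4dL|Z|$ nodes altogether.

There are at most $N^d/L^d$ other components, and by (3.3) each contains at most $L^d/8$ heavy nodes. The expected number of heavy nodes is therefore at most $(4dL\beta+1/8)N^d$.

Suppose that $\beta\le1/(32dL)$, so that this expectation is at most $N^d/4$. The mesh contains at least $N^d/3$ pairwise disjoint edges. One of them, say $pp'$, has no heavy endpoint with probability at least $1/4$. On that event, the restriction of $P_v$ to $\operatorname{span}\{e_p,e_{p'}\}$ has rank at most one and norm at most $4L^{-d/2}$.

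Draw $g$ uniformly from the unit circle of this plane, independently of $v$. Since $\epsilon L^{d/2}\le1$, averaging (3.2) gives

$$\beta\ge\frac14\cdot\frac2\pi\arcsin\frac{\epsilon L^{d/2}}4\ge\frac{\epsilon L^{d/2}}{8\pi}.$$

In the remaining case $\beta>1/(32dL)$, and we have $1/L\ge\epsilon L^{d/2}$. In both cases, then,

$$\beta\ge\frac{\epsilon L^{d/2}}{32d}\ge\frac{2^{-d/2}}{32d}\,\mu.\qquad\square$$

## 4. Application to the dogleg method.

We return to a general pattern. Random directions need not satisfy (1.3) at every iteration, so [20, Thm. 2.1] does not apply to them directly. As in the probabilistic trust-region theory of [2], less is sufficient.

We need only the following features of Algorithm INDL of [20]. Its parameters include $\eta_{\max}\in[0,1)$, $t\in(0,1)$, and $\delta_{\min}>0$. At $x_k$, with $r_k=F(x_k)$ and $J_k=F'(x_k)$, it uses an approximate Cauchy point $\hat s_k^{\rm CP}$ and a step $s_k^{\rm IN}$ satisfying

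$$\|r_k+J_ks_k^{\rm IN}\|\le\eta_{\max}\|r_k\|.$$

Put $\mathit{pred}_k(s)=\|r_k\|-\|r_k+J_ks\|$. The algorithm either stops or sets $x_{k+1}=x_k+s_k$, where $s_k$ lies on the polygon through $0$, $\hat s_k^{\rm CP}$, and $s_k^{\rm IN}$, and

$$\|s_k\|\ge\min\{\delta_{\min},\|s_k^{\rm IN}\|\},\qquad\|r_k\|-\|r_{k+1}\|\ge t\cdot\mathit{pred}_k(s_k). \tag{4.1}$$

With $g(x)=F'(x)^TF(x)$, define

$$\psi(x)=\frac{\|g(x)\|}{2\|F(x)\|}\min\left\{\delta_{\min},\ \frac{(1-\eta_{\max})\|g(x)\|}{\|F'(x)\|^2}\right\}$$

if $g(x)\neq0$, and $\psi(x)=0$ otherwise.

**THEOREM 4.1.** *Let $F$ be continuously differentiable with $F'(x)\in\mathcal J$ for all $x$. At each iterate, draw $V_k$ independently of the past, with $\mathbb E\,P_{V_k}\succeq\alpha I$ for a fixed $\alpha>0$. Let $\hat s_k^{\rm CP}$ minimize $\|r_k+J_ks\|$ along $-P_{V_k}g(x_k)$, and let it be zero if this vector is zero. Then*

$$\mathbb E\sum_k\psi(x_k)\le\frac{\|F(x_0)\|}{t\alpha}, \tag{4.2}$$

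*where the sum is over all iterates produced. Almost surely, if the sequence is infinite, every limit point $x_*$ satisfies $g(x_*)=0$. If, in addition, $F'(x_*)$ is nonsingular, then $F(x_*)=0$ and the whole sequence converges to $x_*$.*

*Remark.* Procedure 2.2 gives $\alpha=\alpha_q$, which is the largest possible value by Theorem 2.3. Procedure 3.3, with $\epsilon$ chosen to make its failure probability at most $1/2$, gives the mesh-independent value $\alpha=\epsilon^2/2$. As in [20], the theorem does not exclude a stop at the minimum trust-region radius.

*Proof.* Consider a completed iteration, drop the index $k$, and put $c=\|P_Vg\|/\|g\|$, or $c=1$ if $g=0$. We claim that the accepted step satisfies

$$\mathit{pred}(s)\ge c^2\psi(x). \tag{4.3}$$

The function $\mathit{pred}$ is concave and nonnegative at the vertices of the polygon, so we may assume $P_Vg\ne0$.

Let $u=-P_Vg/\|P_Vg\|$. Then $\hat s^{\rm CP}=(c\|g\|/\|Ju\|^2)u$. For $0\le\lambda\le\|\hat s^{\rm CP}\|$,

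$$\mathit{pred}(\lambda u)\ge\frac{2\lambda c\|g\|-\lambda^2\|Ju\|^2}{2\|r\|}\ge\frac{\lambda c\|g\|}{2\|r\|}. \tag{4.4}$$

Also,

$$\|s^{\rm IN}\|\ge\frac{(1-\eta_{\max})\|r\|}{\|J\|}\ge\frac{(1-\eta_{\max})\|g\|}{\|J\|^2}.$$

Together with (4.1) and (4.4), this proves (4.3) when $s$ is on the first leg.

On the second leg it suffices, by concavity, to check the endpoints. At $\hat s^{\rm CP}$, use (4.4) and $\|\hat s^{\rm CP}\|\ge c\|g\|/\|J\|^2$. At the other end, $\mathit{pred}(s^{\rm IN})\ge(1-\eta_{\max})\|r\|\ge\psi(x)$. This proves the claim.

Each completed iteration thus reduces $\|F\|$ by at least $tc_k^2\psi(x_k)$. At a final iterate, if there is one, $tc_k^2\psi(x_k)\le\|r_k\|$. Summing gives

$$t\sum_kc_k^2\psi(x_k)\le\|r_0\|.$$

The conditional mean of $c_k^2$, given the past, is at least $\alpha$. This yields (4.2).

Almost surely, then, $\psi(x_k)\to0$ if the sequence is infinite. Since $\psi$ is positive and continuous wherever $g\ne0$, every limit point has $g(x_*)=0$.

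If $F'(x_*)$ is nonsingular, it follows that $F(x_*)=0$, and $\|r_k\|\to0$ by monotonicity. Take any $\tau>0$ so small that the closed ball of radius $2\tau$ about $x_*$ contains no other zero of $F$ and no point where $F'$ is singular. For large $k$, no iterate satisfies $\tau\le\|x_k-x_*\|\le2\tau$. Moreover, for large $k$ with $\|x_k-x_*\|<\tau$, the inequality $\mathit{pred}_k(s_k)\ge0$ gives $\|s_k\|\le2\|J_k^{-1}\|\|r_k\|<\tau$. The iterates therefore eventually remain within $\tau$ of $x_*$. □

## 5. Concluding summary.

In section 2, we identify the optimal worst-case mean squared cosine of an approximate Cauchy point computed from $q$ products, for residuals without zero components. It is the combinatorial quantity $\alpha_q$, and neither adaptivity nor more elaborate probes can improve on column sampling.

In section 3, we show that reliability on a mesh is governed by its dimension. For fixed probes and gradients of one sign, each additional product gains one power of $N$ in the squared cosine, until mesh independence is reached at $d+1$ products. For one random probe, an isoperimetric inequality fixes the exponent $2/(d+2)$. In section 4, we show that the randomized procedures almost surely preserve the limit-point properties of the dogleg method.

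The optimality statements range over all nonsingular matrices with the given pattern. Further information, such as symmetry, a bound on the condition number, or Jacobians from earlier iterates, may permit better angles. We have not treated errors in the products or the cost of solving (2.1) for an irregular pattern. The sharp failure probability for two or more random probes remains open.
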